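# Two-Way Wiretap Channel under Mixed Secrecy Constraint: A Larger Region with a Square-Root Backoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the discrete memoryless two-way wiretap channel with finite alphabets, in which User 1's message must be secret and User 2's uniform message need not be. We give a single-letter region that contains the adaptive region of Chen and Hayashi and has neither its sum-rate constraint nor its feasibility conditions. For every point $(R_1,R_2)$ of this region, every total blocklength $N$, and every $\epsilon\le1/2$, we obtain a code with error and leakage at most $\epsilon$ whose message lengths fall short of $NR_i$ by $O(\sqrt{N\log(N/\epsilon)})$. A rate backoff $\delta$ therefore yields an exponent of order $\delta^2$ per total blocklength. No better order holds for all channels: on an explicit channel we prove a matching converse for large $N$ and $Ne^{-c_0N}\le\epsilon\le1/30$, where $c_0>0$ is a constant. On that channel the optimal backoff is $\Theta(\sqrt{N\log N})$ even at fixed small error and variational leakage. There the new region is the capacity region, and it raises the sum-rate from two bits to three.

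**Index Terms:** two-way wiretap channel, strong secrecy, adaptive coding, finite blocklength, rateless codes.

## I. Introduction

In Shannon's two-way channel [1], each terminal may choose its inputs in the light of what it has received. Adding an eavesdropper in the sense of Wyner [2] gives the two-way wiretap channel (TW-WC). Tekin and Yener [3] studied it with non-adaptive codes. He and Yener [4] and El Gamal et al. [5] obtained gains from adaptation, and Pierrot and Bloch [6] treated key exchange and key generation under strong secrecy.

Under one-sided, or mixed, secrecy, only User 1's message is protected. Qi et al. [7], [8] gave inner bounds for the weak form of this criterion. The closest work is that of Chen and Hayashi [9], who proved a strong-secrecy region $\mathcal R_{\rm A}$ by key exchange over $T$ rounds. The extended version [10] uses the same rate constraints and also separates adaptive from non-adaptive codes.

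These results have two limitations. First, the key competes with User 2's message, which causes a sum-rate constraint. Second, a fraction $1/T$ of the rate is spent on initialization, while error and leakage decay exponentially in the length of one round. As the rate loss is reduced, the exponent per total blocklength is therefore divided by a growing $T$.

This paper removes both limitations for channels with finite alphabets. Theorem 1 achieves every point of a region $\mathcal R_{\rm S}\supseteq\mathcal R_{\rm A}$ with backoff $O(\sqrt{N\log(N/\epsilon)})$. Theorem 2 shows that this order is necessary on one explicit channel, already at a point of $\mathcal R_{\rm A}$, for large $N$ and $Ne^{-c_0N}\le\epsilon\le1/30$. The factor $\sqrt{\log N}$ persists at fixed error and variational leakage, whereas an ordinary wiretap channel then has backoff $O(\sqrt N)$ [11]. On the same channel, the order in Theorem 1 cannot be reached unless User 2 also adapts, which it does not do in the reduced construction of [9].

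Several ingredients come from earlier work. Threshold decoding of rateless codes is as in [12]. Queueing variable-length blocks to control delay goes back at least to Sahai [13], and variable-length coding with noisy feedback was studied in [14]. The balance between block length and control overhead is familiar from interactive coding [15]. Earlier messages serve as keys in [16]. We use the ideal-key coupling of [9], and our converse conditions on a success event as in [17]. What we add is a two-way packet scheme with short delay at the full rates, its secrecy analysis, and a converse that measures the cost of acknowledgements.

Section II gives the model and the tools. Section III presents the code and its region, and Section IV proves the converse. Section V compares the results with [9], and Section VI concludes. The longer proofs are in the appendices.

## II. Channel Model and Preliminaries

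### A. Formulation

The channel $P_{Y_1Y_2Z|X_1X_2}$ is memoryless with finite alphabets. Logarithms are natural unless stated otherwise, and $\bar i:=3-i$.

User $i$ holds a uniform message $M_i\in\mathcal M_i$ and private randomness $\Omega_i$. These four variables are independent. The input $X_{i,t}$ is a function of $(M_i,\Omega_i,Y_i^{t-1})$, and the encoder is *non-adaptive* if it ignores $Y_i^{t-1}$. After $N$ uses, User $i$ estimates $M_{\bar i}$ from $(M_i,X_i^N,Y_i^N)$. Let $P_e$ be the probability that either estimate is wrong.

We measure secrecy by $I(M_1;Z^N)$ and by the variational leakage
$$\tau:=\|P_{M_1Z^N}-P_{M_1}\times P_{Z^N}\|_{\rm TV},$$
where total variation is half the $\ell_1$ distance. An *$(N,\epsilon)$ code* has $P_e$, $I(M_1;Z^N)$ and $\tau$ all at most $\epsilon$. Throughout, $0<\epsilon\le1/2$ and
$$L:=\log(N/\epsilon).$$

Let $\mathcal P$ be the set of distributions $P_QP_{V_1X_1|Q}P_{V_2X_2|Q}$ on finite alphabets. For $P\in\mathcal P$ and $\mathcal S\subseteq\{1,2\}$, define
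$$A=r_1:=I(V_1;Y_2|X_2,Q),\qquad B=r_2:=I(V_2;Y_1|X_1,Q),$$
$$E_{\mathcal S}:=I(V_{\mathcal S};Z|V_{\mathcal S^c},Q),\qquad K:=\max_{\mathcal S}\Big(\sum_{i\in\mathcal S}r_i-E_{\mathcal S}\Big).$$
The empty set shows that $K\ge0$.

### B. Preliminaries

We use three known facts.

**Fact 1 (Leftover hashing).** Let $G$ be a random bit string, $F$ a finite random variable, and $\mathcal E$ an event. Let $\mathsf H$ be a uniform binary matrix with $k$ rows, independent of $(G,F,1_{\mathcal E})$. Put $p:=\sum_f\max_g\Pr\{G=g,F=f,\mathcal E\}$. Then
$$\|P_{\mathsf HG,\mathsf H,F}-{\rm Unif}\times P_{\mathsf H,F}\|_{\rm TV}\le\Pr\{\mathcal E^c\}+\tfrac12\sqrt{2^kp}.$$
This is the generalized leftover hash lemma [18], applied conditionally on $\mathcal E$.

**Fact 2 (Continuity).** For any distribution of $M_1$, we have $I(M_1;Z^N)\le\tau\log|\mathcal M_1|+h(\tau)$, where $h$ is the binary entropy. This follows from Fano's inequality for a maximal coupling of $P_{M_1}$ and $P_{M_1|Z^N=z}$, and from the concavity of $h$.

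**Fact 3 (One-way wiretap codes).** Fix $P_V$ and a finite memoryless channel $P_{YZ|V}$. There is a constant $c$ such that, for all $N$ and $\epsilon$, some code has $P_e+\tau\le\epsilon$ and message length at least $N[I(V;Y)-I(V;Z)]-c\sqrt{NL}$.

Indeed, let $\imath$ denote information density. For positive integers $\mathsf M,\mathsf L$ and reals $a,b$, [19] gives a code with $\mathsf M$ messages for which $P_e+\tau$ is at most an absolute constant times
$$\Pr\{\imath(V^N;Y^N)\le a\}+\Pr\{\imath(V^N;Z^N)>b\}+\mathsf{ML}e^{-a}+\sqrt{e^b/\mathsf L}.$$
Fact 3 follows by Hoeffding's inequality.

## III. Adaptive Coding

Each user sends a stream of packets with a rateless code, and briefly interrupts it to acknowledge the packets of the other user. Fluctuations of the channel then average out over the whole transmission, so no packet needs its own margin against them. Keys are obtained by hashing earlier packets.

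### A. Code construction

Fix $P\in\mathcal P$ with $B>0$ and $\rho:=\min\{A,K\}>0$, and a set $\mathcal S$ attaining $K$. Constants may depend on $P$ and the channel, but not on $N$ or $\epsilon$. Define
$$\imath_i(v;x,y,q):=\log\frac{P_{Y_{\bar i}|V_iX_{\bar i}Q}(y|v,x,q)}{P_{Y_{\bar i}|X_{\bar i}Q}(y|x,q)},\qquad \jmath:=\log\frac{P(z|v_1,v_2,q)}{P(z|v_{\mathcal S^c},q)}.$$
Their means are $r_i$ and $E_{\mathcal S}$. Let $\kappa$ bound their absolute values on the support of the joint distribution. Off the support, $\imath_i$ may be $-\infty$.

Integer constants $w<j_0$ will be chosen in the proofs. Set
$$\gamma:=5L,\qquad n:=\lceil\sqrt{N\gamma}\rceil,\qquad T:=\lfloor N/n\rfloor-w.$$
Then $T\gamma\le n$. Let $\ell=O(\gamma)$ be the least positive integer with
$$\ell r_i-\kappa\sqrt{2\ell\gamma}\ge\gamma,\qquad i=1,2.\tag{1}$$
We assume $L\le c_1N$, with $c_1$ so small that $N\ge60$, $\gamma\le n$ and $T>j_0$.

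*Packets:* User $i$ has packets $U_{i,1},\dots,U_{i,T}$ of $k_i:=\lfloor nr_i/\log2\rfloor$ bits each. Packet $j$ is *available* at times $t>jn$. User 2's packets together form $M_2$. User 1's message consists of pieces $M_{1,j}$, $j_0<j\le T$, of $k_0:=\lfloor n\rho/\log2\rfloor\le k_1$ bits each.

For $j>j_0$, let
$$G_j:=(U_{i,j'}:\ i\in\mathcal S,\ j'\le j-w),$$
and let $\mathsf H_j$ be an independent uniform binary matrix with $k_0$ rows. Let $\hat G_j$ be User 1's version of $G_j$ at time $jn$, with zeros for packets not yet received. The first $k_0$ bits of $U_{1,j}$ are
$$\bar M_j:=M_{1,j}\oplus\mathsf H_j\hat G_j.\tag{2}$$
All other bits of User 1's packets are fresh uniform bits.

*Codebook generation:* User $i$ has data labels $(j,u)$ with $j\le T$ and $u\in\{0,1\}^{k_i}$, labels ${\rm ack}_j$ with $j\le T$, and one idle label. Independently for every time $t$, draw $Q_t\sim P_Q$. Given $Q_t$, draw independent symbols $v_{i,t}(\sigma)\sim P_{V_i|Q}(\cdot|Q_t)$ for both users and all labels $\sigma$. These variables form *column $t$* of the codebook. The codebook and the matrices are public.

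*Detection:* For a set $J$ of times, let ${\rm runs}(J)$ be its number of maximal intervals. User $\bar i$ *detects* a non-idle label $\sigma$ of User $i$ at the first time $t$ at which some nonempty $J\subseteq[1:t]$ satisfies
$$\sum_{s\in J}\imath_i\big(v_{i,s}(\sigma);X_{\bar i,s},Y_{\bar i,s},Q_s\big)\ge b(\sigma)+\gamma\,{\rm runs}(J).\tag{3}$$
Here $b(\sigma)=nr_i$ for data labels and $b(\sigma)=0$ for acknowledgements.

Packet $j$ is *received* when a label $(j,u)$ is first detected. Its estimate is that $u$, with ties broken in a fixed order. The packet is *closed* when its sender detects ${\rm ack}_j$.

*Encoding:* At time $t$, User $i$ selects a label $\sigma_{i,t}$ by the first applicable rule.

1. If it received a packet during $[t-\ell:t-1]$, it selects ${\rm ack}_j$ for the largest such packet number $j$.
2. If one of its own available packets is not yet closed, it selects $(j,U_{i,j})$ for the smallest such $j$.
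3. Otherwise it selects the idle label.

It sets $V_{i,t}:=v_{i,t}(\sigma_{i,t})$ and draws $X_{i,t}$ from $P_{X_i|V_iQ}(\cdot|V_{i,t},Q_t)$.

*Decoding:* User 1 outputs its estimates of User 2's packets. User 2 inverts (2) with its own versions of $\bar M_j$ and $G_j$.

### B. Exponential evaluation

The *ideal process* uses $G_j$ in place of $\hat G_j$ in (2). Given $M_2$ and the matrices, the map from $M_1$ and the fresh bits to User 1's packets is then a triangular bijection. Hence the packets are independent and uniform. Moreover, the matrices are independent of the packets, the codebook and the channel trajectory taken together.

**Lemma 1 (Delay at the full rates).** For a sufficiently large constant $w$, the ideal process has an event $\mathcal E$, determined by the packets, the codebook and the trajectory, with $\Pr\{\mathcal E^c\}\le14N^3e^{-\gamma}$. On $\mathcal E$, for every $j\le T$:

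(a) packet $j$ of each user is correctly received and closed by time $(j+w)n$;

(b) $\sum_{t\le jn}\jmath_t\le jnE_{\mathcal S}+2\kappa n$, where $\jmath_t$ is $\jmath$ evaluated at the symbols of time $t$.

*Proof:* See Appendix A. ∎

The next lemma shows that the timing of the protocol helps the eavesdropper little.

**Lemma 2 (Guessing earlier packets).** There is a constant $c_2$, independent of $j_0$, such that in the ideal process, for every fixed codebook and $j_0<j\le T$,
$$\sum_z\max_g\Pr\{G_j=g,Z^N=z,\mathcal E\}\le e^{-jnK+c_2n}.$$

*Proof:* Let the *schedule* $\Theta$ be the two label sequences with the packet contents deleted. It is determined by the reception and closing times of the $2T$ packets. It therefore takes at most $(N+1)^{4T}\le e^{4n}$ values.

Let $u'$ denote the packets outside $G_j$. A triple $(g,u',\theta)$ determines all symbols $v_{1,t},v_{2,t}$. The probability of a trajectory with schedule $\theta$ is the product of the memoryless kernels driven by these symbols. Summing over the legitimate inputs and outputs, and dropping the requirement that they produce $\theta$, gives
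$$\Pr\{\Theta=\theta,Z^N=z,\mathcal E\mid g,u'\}\le\prod_{t\le N}P(z_t|v_{1,t},v_{2,t},q_t).$$
Suppose that the left side is positive. By Lemma 1(b), the right side is at most $e^{jnE_{\mathcal S}+2\kappa n}\mu(z)$, where
$$\mu(z):=\prod_{t\le jn}P(z_t|v_{\mathcal S^c,t},q_t)\prod_{t>jn}P(z_t|v_{1,t},v_{2,t},q_t).$$
By Lemma 1(a), $\theta$ sends no packet of $G_j$ after time $jn$. Thus $\mu$ is a probability distribution that depends on $(u',\theta)$ but not on $g$.

Average over $u'$ and sum over $\theta$ and $z$. The quantity in the lemma is then at most
$$2^{-(j-w)\sum_{i\in\mathcal S}k_i}\,e^{jnE_{\mathcal S}+(2\kappa+4)n}.$$
Since $j\le T\le n$, the rounding of $k_i$ changes the exponent by $O(n)$. ∎

**Lemma 3.** For a sufficiently large constant $j_0$, some realization of the actual code satisfies
$$P_e+\tau\le\epsilon,\qquad\log|\mathcal M_1|\ge N\rho-O(n),\qquad\log|\mathcal M_2|\ge NB-O(n).$$

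*Proof:* Consider first the ideal process. Let $F_j$ consist of the codebook, $Z^N$, the matrices $\mathsf H_{<j}$, the pieces $M_{1,<j}$, and $\bar M_j$. Since $M_{1,j'}=\bar M_{j'}\oplus\mathsf H_{j'}G_{j'}$, the matrices $\mathsf H_{\ge j}$ are independent of $(G_j,F_j,1_{\mathcal E})$.

Revealing $\mathsf H_{<j}$ does not change the guessing probability in Lemma 2. Revealing the $(j-j_0)k_0$ bits of $(M_{1,<j},\bar M_j)$ multiplies it by at most $2^{(j-j_0)k_0}$. As $\rho\le K$, the number $p$ in Fact 1 satisfies
$$2^{k_0}p\le e^{(j-j_0+1)n\rho-jnK+c_2n}\le e^{-((j_0-1)\rho-c_2)n}\le e^{-2\gamma},$$
provided that $(j_0-1)\rho\ge c_2+2$.

Let $\mathsf C$ denote the codebook and all matrices. By Fact 1, $M_{1,j}=\bar M_j\oplus\mathsf H_jG_j$ is within distance $15N^3e^{-\gamma}$ of being uniform and independent of $(M_{1,<j},Z^N,\mathsf C)$. The triangle inequality over $j$ gives
$$\|P_{M_1Z^N\mathsf C}-P_{M_1}\times P_{Z^N\mathsf C}\|_{\rm TV}\le15N^4e^{-\gamma}.\tag{4}$$

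Now run the actual and ideal processes with the same randomness. If $\mathcal E$ holds and they agree up to time $jn$, then $\hat G_j=G_j$ by Lemma 1(a), and they form the same packet $j$. By induction they agree throughout on $\mathcal E$, and both messages are decoded correctly.

For the actual process, the error probability is therefore at most $\Pr\{\mathcal E^c\}$, and (4) increases by at most $2\Pr\{\mathcal E^c\}$. Hence
$$\mathbb E_{\mathsf C}[P_e+\tau]\le60N^4e^{-\gamma}=60\epsilon^5/N\le\epsilon.$$
Fix a realization that is no worse than the average. The messages have $(T-j_0)k_0$ and $Tk_2$ bits, which gives the stated sizes. ∎

### C. Achievable secrecy region

Define
$$\mathcal R_{\rm S}(P):=\{(R_1,R_2)\in\mathbb R_+^2:\ R_1\le\min\{A,K\},\ R_2\le B\},$$
$$\mathcal R_{\rm S}:={\rm conv}\bigcup_{P\in\mathcal P}\mathcal R_{\rm S}(P).$$

This set is closed. For each value of $Q$, the support lemma reduces $V_1$ to $|\mathcal X_1|+3$ values while preserving the law of $X_1$ and the entropies $H(Y_2|X_2,V_1)$, $H(Z|V_1)$ and $H(Z|V_1,V_2)$. This preserves $A$, $B$ and every $E_{\mathcal S}$. The same reduction applies to $V_2$, and six values of $Q$ then suffice. The union and its convex hull are thus compact.

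**Theorem 1.** For every TW-WC with finite alphabets and every $(R_1,R_2)\in\mathcal R_{\rm S}$, there is a constant $c$ with the following property. For all $N\ge1$ and $0<\epsilon\le1/2$, there is an adaptive $(N,\epsilon)$ code with
$$\log|\mathcal M_i|\ge NR_i-c\sqrt{N\log(N/\epsilon)},\qquad i=1,2.\tag{5}$$
Its error and leakage bounds hold for every distribution of $M_1$, as long as $M_2$ is uniform and independent of $M_1$.

*Proof:* *Step 1: Fixed $P$.* We first obtain (5) with $P_e+\tau\le\epsilon$ at the corner $(\rho,B)$ of $\mathcal R_{\rm S}(P)$, and hence at each of its points. Suppose that $\rho,B>0$. Lemma 3 applies when $L\le c_1N$. When $L>c_1N$, singleton message sets satisfy (5) for large $c$.

If $\rho=0$, choose $q$ with $I(V_2;Y_1|X_1,Q=q)\ge B$. User 1 sends i.i.d. symbols from $P_{X_1|Q=q}$, and User 2 applies Fact 3 with a constant eavesdropper output.

If $B=0<\rho$, then $K=A-I(V_1;Z|V_2,Q)\le A-I(V_1;Z|Q)$. So some $q$ satisfies
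$$\rho\le I(V_1;X_2,Y_2|Q=q)-I(V_1;Z|Q=q).$$
User 2 sends i.i.d. symbols from $P_{X_2|Q=q}$, and User 1 applies Fact 3.

*Step 2: Time sharing.* A point of $\mathcal R_{\rm S}$ is a convex combination of three points covered by Step 1. Concatenate their codes with proportional lengths, rounded down, and tolerance $\epsilon/3$ each. Fill the unused times with fixed inputs. Both $P_e$ and $\tau$ are subadditive, so (5) holds with $P_e+\tau\le\epsilon$.

*Step 3: Expurgation.* Apply Step 2 with tolerance $\epsilon':=c_3(\epsilon/N)^2$, which changes $L$ by a bounded factor. Keep the half of $\mathcal M_1$ with the smallest values of
$$\Pr\{\text{error}\mid M_1=m\}+\|P_{Z^N|M_1=m}-P_{Z^N}\|_{\rm TV}.$$
Each retained value is at most $2\epsilon'$. Every distribution on the retained messages therefore has $P_e\le2\epsilon'$ and $\tau\le4\epsilon'$. Since $\log|\mathcal M_1|=O(N)$, Fact 2 gives $I(M_1;Z^N)=O(N\epsilon'+\sqrt{\epsilon'})$. This is at most $\epsilon$ for a small constant $c_3$. ∎

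**Corollary 1.** Let $(R_1,R_2)\in\mathcal R_{\rm S}$ and $\delta>0$. For all large $N$, there are codes of rates at least $R_i-\delta$ with error and leakage at most $Ne^{-N\delta^2/c^2}$. In particular, $\mathcal R_{\rm S}$ is achievable under strong mixed secrecy.

*Proof:* Take $L=N\delta^2/c^2$ in (5). For the last claim take $\epsilon=1/N$. ∎

## IV. Converse Bound

### A. A channel with an erasure link

Let $X_1=(X_1',X_1'')$ and $X_2$ both range over $\{0,1\}^2$. With an independent fair bit $S$, set
$$Y_2=X_1,\qquad Z=X_1',\qquad Y_1=\begin{cases}X_2,&S=1,\\ \text{erasure},&S=0.\end{cases}\tag{6}$$
Uniform inputs $V_i=X_i$ give $A=K=2\log2$ and $B=\log2$. Theorem 1 thus applies at $(2\log2,\log2)$.

**Theorem 2.** There are absolute constants $c_0>0$ and $N_0$ with the following property. Let $N\ge N_0$, $\epsilon\le1/30$ and $L\le c_0N$. Every adaptive code for (6) with $P_e\le\epsilon$ and $\min\{I(M_1;Z^N),\tau\}\le\epsilon$ satisfies
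$$\log|\mathcal M_1|\le2N\log2-c_0\sqrt{N\log(N/\epsilon)},$$
whatever the size of $\mathcal M_2$.

Together with Theorem 1, this shows that the optimal backoff on (6) is $\Theta(\sqrt{NL})$ throughout the stated range.

The idea of the proof is that a code with backoff $\Delta$ must use what it learns from User 2 within $O(\Delta)$ channel uses. In each window of that length, either User 1 spends about $\log N$ bits describing the erasures, or User 2 sends many redundant symbols.

### B. Entropy evaluation

In the rest of this section and in Appendices B–D, entropies and divergences are in bits. Write $W_i:=(M_i,\Omega_i)$ and $Y:=Y_1$. We may take $\Omega_i$ finite, since there are finitely many deterministic encoders. All variables are functions of $(W_1,W_2,S^N)$, whose law we call $\mathbb P$. Put
$$\Delta:=2N-\log_2|\mathcal M_1|,\qquad\Gamma:=\max\{\Delta,\sqrt N,L\},$$
$$\mathcal G:=\big\{\hat M_1=M_1,\ \ \mathbb P(M_1|Z^N)\le2^{\sqrt N}/|\mathcal M_1|\big\}.$$

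Suppose that the second condition in $\mathcal G$ fails with probability $p$. Under $P_{M_1}\times P_{Z^N}$ it fails with probability at most $2^{-\sqrt N}p$. Hence $\tau\ge p/2$, and data processing gives a leakage of at least $p(\sqrt N\log2-1)$ nats. For large $N$, either secrecy hypothesis therefore implies
$$\mathbb P(\mathcal G^c)\le3\epsilon\le1/10.\tag{7}$$

Let $\nu$ be the law of $Y$ for uniform $X_2$. It gives mass $1/2$ to the erasure and $1/8$ to each symbol.

**Lemma 4.** Let $\mathbb P'$ equal $\mathbb P$, or be obtained from it by lowering some of the probabilities $\Pr\{S_t=1\}$ while keeping independence. Assume $D(\mathbb P'\|\mathbb P)\le\Gamma$ and $\mathbb P'(\mathcal G)\ge1/2$. Under $\tilde{\mathbb P}:=\mathbb P'(\cdot|\mathcal G)$, the following hold for every $t\le N$.

(a) $H(X_1^N|W_1,W_2)\le5\Gamma$.

(b) $2\sum_{s\le N}\mathbb P'(S_s=1)\ge N-16\Gamma$.

(c) $D(\tilde{\mathbb P}_{W_1Y^N}\|\tilde{\mathbb P}_{W_1}\times\nu^N)\le20\Gamma$.

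(d) Some function of $(W_1,Y^t)$ estimates $X_2^t$, including its erased symbols, with at most $85\Gamma$ wrong symbols on average.

*Proof:* See Appendix B. ∎

The next lemma shows that a received word is far from random if its erased symbols can be recovered and the sender reacts little to the erasures. We identify a pattern $s\in\{0,1\}^d$ with its set of unerased positions.

**Lemma 5.** Let $u:\{0,1\}^d\to\mathcal X_2^d$ be any map, and let $y(s)$ be $u(s)$ erased outside $s$. Let $\psi$ map partially erased words to $\mathcal X_2^d$, and let $\mathcal L\subseteq\mathcal X_2^d$ have at most $d^{1/4}$ elements. Call $s$ *good* if $u(s)\in\mathcal L$ and $\psi(y(s))$ differs from $u(s)$ in at most $d/50$ positions.

For $d$ larger than an absolute constant, there is a randomized test, depending only on $\psi$, with two properties:

- It accepts a word drawn from $\nu^d$ with probability at most $2^{-c_4d^{1/4}}$, where $c_4>0$ is absolute.
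- For a uniform pattern $S$, it accepts $y(S)$ with probability at least $\Pr\{S\text{ is good}\}-1/4$.

*Proof:* See Appendix C. ∎

### C. Proof of Theorem 2

*Step 1: Dependence on $\epsilon$.* Lower every reception probability to $1/2-x$, where $4Nx^2=\frac14\log(1/\epsilon)$. The likelihood ratio has second moment $(1+4x^2)^N\le\epsilon^{-1/4}$ under $\mathbb P$. Hence $D(\mathbb P'\|\mathbb P)\le L$. By Cauchy–Schwarz and (7), $\mathbb P'(\mathcal G^c)\le\sqrt{3\epsilon^{3/4}}<1/2$. Lemma 4(b) gives
$$\Gamma\ge xN/8=\tfrac1{32}\sqrt{N\log(1/\epsilon)}.\tag{8}$$

*Step 2: Windows.* Let $d:=\lceil10^5\Gamma\rceil$. If $d>N$, then $\Gamma$ is at least a constant times $N$, which is enough for Step 4. Otherwise, take $\lfloor N/d\rfloor$ consecutive windows $\mathcal I=(a,a+d]$. Under $\tilde{\mathbb P}:=\mathbb P(\cdot|\mathcal G)$, define
$$\phi_{\mathcal I}:=H(X_{1,\mathcal I}|W_1,W_2,X_1^a),\qquad\omega_{\mathcal I}:=D(\tilde{\mathbb P}_{W_1Y^{a+d}}\|\tilde{\mathbb P}_{W_1Y^a}\times\nu^d).$$
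The chain rule and Lemma 4(a),(c) give
$$\sum_{\mathcal I}\phi_{\mathcal I}\le5\Gamma,\qquad\sum_{\mathcal I}\omega_{\mathcal I}\le20\Gamma.\tag{9}$$

*Step 3: The cost of one window.* We claim that $\phi_{\mathcal I}+\omega_{\mathcal I}\ge\frac1{40}\log_2d$ for large $N$. We may assume $\phi_{\mathcal I}\le\frac1{40}\log_2d$. By Markov's inequality,
$$\tilde{\mathbb P}(X_{1,\mathcal I}|W_1,W_2,X_1^a)\ge d^{-1/4}$$
with $\tilde{\mathbb P}$-probability at least $0.9$. Given $(W_1,W_2,S^a)$, at most $d^{1/4}$ words $x_{1,\mathcal I}$ satisfy this inequality. User 2's encoder maps them to a list $\mathcal L$ of at most $d^{1/4}$ words $x_{2,\mathcal I}$. We take $\mathcal L$ empty when the conditional law is undefined.

Given $(W_1,W_2,S^a)$, the word $X_{2,\mathcal I}$ is a function $u(S_{\mathcal I})$. Let $\psi$ be the estimator of Lemma 4(d) for $t=a+d$, restricted to $\mathcal I$. As a map on $Y_{\mathcal I}$, it depends only on $(W_1,Y^a)$. It makes more than $d/50$ errors with $\tilde{\mathbb P}$-probability at most $0.1$. Thus $S_{\mathcal I}$ is good with probability at least $0.8$ under $\tilde{\mathbb P}$, and at least $0.7$ under $\mathbb P$ by (7).

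Under $\mathbb P$, the pattern $S_{\mathcal I}$ is uniform given $(W_1,W_2,S^a)$. The test of Lemma 5 therefore accepts $Y_{\mathcal I}$ with probability at least $0.45$ under $\mathbb P$, and at least $0.35$ under $\tilde{\mathbb P}$. The test uses only $(W_1,Y^{a+d})$, so data processing gives
$$\omega_{\mathcal I}\ge0.35\,c_4d^{1/4}-1.$$
Since $d\ge\sqrt N$, the claim follows.

*Step 4: Summation.* By (9), $25\Gamma\ge\frac1{40}\lfloor N/d\rfloor\log_2d$. Hence $\Gamma$ is at least a constant times $\sqrt{N\log N}$. With (8), this gives $\Gamma\ge c_5\sqrt{NL}$ for an absolute $c_5>0$. For large $N_0$ and small $c_0$, both $\sqrt N$ and $L$ are smaller than $c_5\sqrt{NL}$. Therefore $\Gamma=\Delta$, which proves the theorem. ∎

## V. Comparisons among Achievable Regions

### A. Key-exchange and packet inner bounds

For constant $Q$, put $C:=I(V_1;Z)$, $D:=I(V_2;Z)$ and $E:=I(V_1,V_2;Z)$. The region $\mathcal R_{\rm A}$ of [9] is the closed convex hull of the nonnegative pairs satisfying
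$$R_1\le\min\{A,A+B-E\},\qquad R_2\le B,\qquad R_1+R_2\le A+B-C\tag{10}$$
for some distribution with $C<A$, $D<B$ and $E<A+B$.

**Proposition 1.** For every channel, $\mathcal R_{\rm A}\subseteq\mathcal R_{\rm S}$. For the channel (6), $\mathcal R_{\rm S}=[0,2\log2]\times[0,\log2]$ is the capacity region. On that channel $\mathcal R_{\rm A}$ contains $(2\log2,0)$ and has maximum sum-rate $2\log2$.

*Proof:* The inclusion holds because $K\ge A+B-E$ and $\mathcal R_{\rm S}$ is closed and convex.

For (6), the corner of the rectangle lies in $\mathcal R_{\rm S}$ by Section IV-A. Shannon's outer bound [1] excludes all rates outside the rectangle, even without secrecy. For every distribution, $A-C=I(V_1;X_1''|X_1')\le\log2$ and $B\le\log2$. So (10) bounds the sum-rate by $2\log2$. Uniform inputs give $(A,B,C,D,E)=(2,1,1,0,1)\log2$, which is feasible and admits $(2\log2,0)$. ∎

By Theorem 2, the order in (5) thus cannot be improved for all channels even if one asks only for points of $\mathcal R_{\rm A}$.

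### B. Adaptation by one user and by both users

In the reduced construction of [9], and in the construction of [10], User 2's inputs do not depend on its outputs. No sharper analysis of such codes can give Theorem 1.

**Proposition 2.** Under the hypotheses of Theorem 2, suppose that User 2's encoder is non-adaptive. Then, after decreasing $c_0$ and increasing $N_0$ if necessary,
$$\log|\mathcal M_1|\le2N\log2-c_0N^{2/3}L^{1/3}.$$

*Proof:* See Appendix D. ∎

Consider (6) at $R_1=2\log2-\delta$ with $\delta$ small. By Theorems 1 and 2, the best common exponent of error and leakage per total blocklength is $\Theta(\delta^2)$. By Proposition 2, it is $O(\delta^3)$ when User 2 does not adapt.

## VI. Conclusion

Hashing earlier packets removes the sum-rate constraint and the feasibility conditions from the key-exchange region. Rateless transmission with in-band acknowledgements attains the enlarged region with backoff $O(\sqrt{N\log(N/\epsilon)})$. In the range of Theorem 2, this order is optimal in the worst case over finite channels, although particular channels can converge faster. The constants have not been optimized. We do not claim that $\mathcal R_{\rm S}$ is the capacity region in general, and the code does not use key generation from residual noise as in [6].

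## Appendix A: Proof of Lemma 1

*Step 1: Concentration.* The labels at time $t$ are determined by the packets and the history before $t$, and column $t$ is independent of these. Averaged over the codebook, the tuples $(Q_t,V_{1,t},V_{2,t},X_{1,t},X_{2,t},Y_{1,t},Y_{2,t},Z_t)$ are therefore i.i.d. with the law induced by $P$.

Let $\mathcal E_1$ be the event that, on every interval $\mathcal I\subseteq[1:N]$, the sums of $\imath_1$, $\imath_2$ and $\jmath$ along the trajectory are within $\kappa\sqrt{2|\mathcal I|\gamma}$ of their means. This deviation is at most $2\kappa n$, so $\mathcal E_1$ implies (b). By Hoeffding's inequality, $\Pr\{\mathcal E_1^c\}\le6N^2e^{-\gamma}$.

*Step 2: False detections.* Let $\mathcal E_2$ be the event that every detected label has been sent at or before its detection time. Fix $i$, $\sigma$ and $J$. When $\sigma_{i,s}\ne\sigma$, the symbol $v_{i,s}(\sigma)$ is independent of $(X_{\bar i,s},Y_{\bar i,s})$ given $Q_s$ and the history. Hence each factor of
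$$\prod_{s\in J}1\{\sigma_{i,s}\ne\sigma\}\exp\imath_i\big(v_{i,s}(\sigma);X_{\bar i,s},Y_{\bar i,s},Q_s\big)$$
has conditional mean at most one given the history. By Markov's inequality, the probability that (3) holds while $\sigma$ is not sent during $J$ is at most $e^{-b(\sigma)-\gamma\,{\rm runs}(J)}$.

At most $N^{2m}$ sets have $m$ runs, so $\sum_Je^{-\gamma\,{\rm runs}(J)}\le2N^2e^{-\gamma}$. For each user, $\sum_\sigma e^{-b(\sigma)}\le2T$. Thus $\Pr\{\mathcal E_2^c\}\le8N^3e^{-\gamma}$. Put $\mathcal E:=\mathcal E_1\cap\mathcal E_2$, and assume $\mathcal E$ from now on.

*Step 3: Acknowledgements.* By $\mathcal E_2$, every received packet is correct, and every closed packet has been received. We claim that a packet $j$ received at time $t\le N-\ell$ is closed by time $t+\ell$.

If ${\rm ack}_j$ is sent throughout $(t,t+\ell]$, then (1) and $\mathcal E_1$ imply its detection. Otherwise, by rule 1, a packet with a larger number has been received. That packet has been sent, so packet $j$ is already closed by rule 2.

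*Step 4: Delay.* Say that User $i$ is *busy* at a time if it then has an available packet that is not yet closed. Suppose that its packet $j$ is not closed by time $t:=(j+w)n$. Let $a\in[1:j]$ be minimal such that the user is busy throughout $\mathcal I:=(an,t]$. By minimality, all packets numbered below $a$ are closed before $\mathcal I$. During $\mathcal I$, the user therefore sends only acknowledgements and packets $a,\dots,j$.

For $a\le m\le j$, let $J_m$ be the set of times in $\mathcal I$ at which packet $m$ is sent and which strictly precede its reception, if any. Its label is not detected at these times, so
$$\sum_{s\in J_m}\imath_{i,s}\le nr_i+\gamma\,{\rm runs}(J_m),$$
where $\imath_{i,s}$ is the density along the trajectory. A packet is interrupted only by acknowledgements, and these occupy at most $T$ intervals. Hence $\sum_m{\rm runs}(J_m)\le2T$.

The rest of $\mathcal I$ consists of at most $T\ell$ acknowledgement times and, by Step 3, at most $T(\ell+1)$ other times. Each contributes at most $\kappa$. Comparing with $\mathcal E_1$, we obtain
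$$(j+w-a)nr_i-2\kappa n\le(j-a+1)nr_i+2T\gamma+\kappa T(2\ell+1).$$
Since $T\gamma\le n$ and $\ell=O(\gamma)$, this bounds $(w-1)r_i$ by a constant that does not depend on $w$. For a larger $w$ we have a contradiction, which proves (a). ∎

## Appendix B: Proof of Lemma 4

All entropies are under $\tilde{\mathbb P}$. Consider the divergences from $\mathbb P$ of $\mathbb P'(\cdot|\mathcal G)$ and $\mathbb P'(\cdot|\mathcal G^c)$. Their $\mathbb P'$-weighted average equals $D(\mathbb P'\|\mathbb P)+h(\mathbb P'(\mathcal G))$. Hence
$$D(\tilde{\mathbb P}\|\mathbb P)\le2(\Gamma+1)\le4\Gamma.$$
Under $\mathbb P$, the variables $W_1,W_2,S^N$ are independent, and $M_1,S^N$ are uniform. It follows that
$$H(M_1|W_2)\ge2N-5\Gamma,\quad H(S^t|W_1,W_2)\ge t-4\Gamma,\quad I(W_2;W_1,S^N)\le4\Gamma.\tag{11}$$
Similarly, $H(M_1|Z^N)\ge\tilde{\mathbb E}[-\log_2\mathbb P(M_1|Z^N)]-4\Gamma$. The definition of $\mathcal G$ then gives $I(M_1;Z^N)\le5\Gamma$.

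Put $\Sigma_t:=2\sum_{s\le t}S_s$. Its variance under $\mathbb P'$ is at most $N$, and $\tilde{\mathbb P}\le2\mathbb P'$. Hence
$$\tilde{\mathbb E}\Sigma_t\le\mathbb E'\Sigma_t+2\Gamma\le t+2\Gamma.\tag{12}$$

*Part (a).* On $\mathcal G$, the message $M_1$ is a function of $(W_2,X_1^N)$. Thus
$$H(X_1^N|W_1,W_2)\le H(X_1^N|M_1,W_2)=H(X_1^N|W_2)-H(M_1|W_2)\le5\Gamma.$$

*Part (b).* The last $N-t$ inputs carry at most $2(N-t)$ bits, so $I(M_1;X_1^t|W_2)\ge2t-5\Gamma$. The eavesdropper misses only $t$ bits of $X_1^t$, so $I(M_1;X_1^t)\le t+5\Gamma$. Therefore $I(W_2;X_1^t|M_1)\ge t-10\Gamma$. This quantity is at most $I(W_2;W_1,S^N)+H(X_1^t|W_1,S^N)$, and so
$$H(X_1^t|W_1,S^N)\ge t-14\Gamma.\tag{13}$$
Since $X_1^N$ is a function of $(W_1,Y^N)$,
$$N-14\Gamma\le H(Y^N|W_1,S^N)\le\tilde{\mathbb E}\Sigma_N.\tag{14}$$
With (12), this proves (b).

*Part (c).* The divergence equals $N+\tilde{\mathbb E}\Sigma_N-H(S^N|W_1)-H(Y^N|W_1,S^N)$. By (11), (12) and (14), it is at most $20\Gamma$.

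*Part (d).* Put $F:=(W_1,X_1^t)$, which is a function of $(W_1,Y^t)$. By (12) and (13),
$$H(Y^t|F)=H(Y^t|W_1)-H(X_1^t|W_1)\le(2t+2\Gamma)-(t-14\Gamma)=t+16\Gamma.$$
For $s\le t$, put $\mathcal F_s:=(W_1,W_2,X_1^t,S^{s-1})$ and $q_s:=\tilde{\mathbb P}(S_s=1|\mathcal F_s)$. Note that $\mathcal F_s$ determines $F$, $X_2^t$ and $Y^{s-1}$. By (11) and (a),
$$\sum_{s\le t}H(S_s|F,Y^{s-1})\ge\sum_{s\le t}\tilde{\mathbb E}h(q_s)=H(S^t|W_1,W_2,X_1^t)\ge t-9\Gamma.$$
Subtraction gives $\sum_{s\le t}H(Y_s|S_s,F,Y^{s-1})\le25\Gamma$.

Estimate $X_{2,s}$ by its most likely value given $(F,Y^{s-1})$ and the event $S_s=1$. Use this rule whether or not position $s$ is erased. Its error indicator $e_s$ is a function of $\mathcal F_s$. The error probability of a most likely guess is at most the entropy in bits, so $\sum_s\tilde{\mathbb E}[e_sq_s]\le25\Gamma$.

For all $q\in[0,1]$, we have $q+1-h(q)\ge1-\log_2(3/2)>2/5$. Consequently,
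$$\tfrac25\sum_s\tilde{\mathbb E}e_s\le\sum_s\tilde{\mathbb E}[e_sq_s]+\sum_s\tilde{\mathbb E}[1-h(q_s)]\le34\Gamma.$$
This proves (d). ∎

## Appendix C: Proof of Lemma 5

Set
$$m:=\lceil16d^{1/4}\rceil,\qquad\theta:=\frac1{32m\sqrt d},\qquad\lambda:=d\theta=\Theta(d^{1/4}),\qquad p_j:=\tfrac12-j\theta.$$
With independent uniform marks $\xi_1,\dots,\xi_d\in[0,1]$, define nested patterns $S^{(j)}:=\{t:\xi_t\le p_j\}$ for $0\le j\le m$. By Pinsker's inequality, the law of each $S^{(j)}$ is within $\sqrt{2d}\,m\theta<1/20$ of uniform.

*The test.* Choose $j$ uniformly from $[0:m-1]$, and treat the unerased set of the input as $S^{(j)}$. Give its elements independent uniform marks in $[0,p_j]$. This defines $S^{(k)}$ for $k>j$. Put $J:=S^{(j)}\setminus S^{(j+1)}$. For each $k>j$, erase the input outside $S^{(k)}$ and apply $\psi$. Accept if $|J|\ge\lambda/2$ and one of these outputs agrees with the input on at least half of $J$.

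*Input drawn from $\nu^d$.* Given the patterns and the symbols outside $J$, the outputs of $\psi$ are fixed. The symbols in $J$ are independent and uniform on four values. By Hoeffding's inequality, the test accepts with probability at most $me^{-\lambda/16}$. This has the required form for large $d$.

*Input $y(S)$.* Replacing $S$ by $S^{(j)}$ changes the acceptance probability by at most $1/20$. After this replacement, we may generate the whole chain first and choose $j$ independently. The pattern $S^{(j)}$ is good with probability at least $\Pr\{S\text{ is good}\}-1/20$.

In any realization of the chain, at most $|\mathcal L|\le m/16$ good levels have no later good level with the same value of $u$. Hence, with probability at least
$$\Pr\{S\text{ is good}\}-\tfrac1{20}-\tfrac1{16},$$
there is a good level $k>j$ with $u(S^{(k)})=u(S^{(j)})$. For this $k$, the word passed to $\psi$ is exactly $y(S^{(k)})$.

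Now fix any $j<k$ and condition on a good $S^{(k)}$. The positions outside it lie in $J$ independently, each with probability $\theta/(1-p_k)\le2\theta$. The number of positions in $J$ at which $\psi(y(S^{(k)}))$ differs from $u(S^{(k)})$ is thus binomial with mean at most $\lambda/25$. By Chernoff's bound, it exceeds $\lambda/4$ with probability at most $(4e/25)^{\lambda/4}\le2^{-\lambda/4}$. Also, unconditionally, $\Pr\{|J|<\lambda/2\}\le e^{-\lambda/8}$.

After a union bound over $k$, the total loss is at most
$$\tfrac1{10}+\tfrac1{16}+m2^{-\lambda/4}+e^{-\lambda/8},$$
which is below $1/4$ for large $d$. ∎

## Appendix D: Proof of Proposition 2

We keep the notation of Section IV-C, where $\Gamma=\Delta$ was shown. We may assume $d\le N^{2/3}L^{1/3}$, since otherwise the claim holds. The number of windows is then $T'\ge\frac12(N/L)^{1/3}$.

Define $x$ by $4dx^2=L/10$. Let $\mathbb P_{\mathcal I}$ lower the reception probability to $1/2-x$ in the window $\mathcal I$ only. Then $D(\mathbb P_{\mathcal I}\|\mathbb P)\le L$. Under $\mathbb P$, the $T'$ likelihood ratios are independent, with mean one and variance at most $e^{L/10}$. Cauchy–Schwarz gives
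$$\frac1{T'}\sum_{\mathcal I}\mathbb P_{\mathcal I}(\mathcal G^c)\le3\epsilon+\sqrt{3\epsilon e^{L/10}/T'}.$$
Since $\epsilon=Ne^{-L}$ and $N\le e^L$, we have $\epsilon e^{L/10}/T'\le2L^{1/3}e^{-L/5}$. The average is therefore at most $1/8$ for large $N$, and at least half of the windows have $\mathbb P_{\mathcal I}(\mathcal G^c)\le1/4$.

Fix such a window. Lemma 4(d), applied to $\mathbb P_{\mathcal I}$, gives an estimator of $X_{2,\mathcal I}$ that makes at most $d/50$ errors with $\mathbb P_{\mathcal I}$-probability at least $0.75\cdot0.9$.

Consider the following test. Erase each received symbol of $Y_{\mathcal I}$ independently with probability $2x$, let $J$ be the newly erased set, and apply the estimator. With $\lambda:=xd=\sqrt{dL/40}$, accept if $|J|\ge\lambda/2$ and the estimate agrees with $Y_{\mathcal I}$ on at least half of $J$.

Because $X_2^N$ depends only on $W_2$, the joint law of $(W_1,Y^a,X_{2,\mathcal I})$ and the thinned word under $\mathbb P$ is the law of $(W_1,Y^a,X_{2,\mathcal I},Y_{\mathcal I})$ under $\mathbb P_{\mathcal I}$. Given these variables, the erased positions lie in $J$ independently, each with probability at most $2x$. The Chernoff bounds of Appendix C show that, for large $N$, the test accepts with probability at least $0.6$ under $\mathbb P$. It thus accepts with probability at least $0.5$ under $\mathbb P(\cdot|\mathcal G)$. Under $\nu^d$ it accepts with probability at most $e^{-\lambda/16}$.

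Data processing gives $\omega_{\mathcal I}\ge\lambda/32-1$. By (9),
$$20\Gamma\ge\frac{T'}2\Big(\frac\lambda{32}-1\Big).$$
Since $T'\ge N/(2d)$ and $d=\Theta(\Gamma)$, the quantity $\Gamma^{3/2}$ is at least a constant times $N\sqrt L$. ∎
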